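# Stretched-exponential escape and heating in non-Hermitian power-law random banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random gain and loss have been reported to localize the eigenvectors of power-law random banded matrices, with hopping $\sim|x-y|^{-\alpha}$, even for $\alpha<d$. We ask whether they also confine a wave packet. For the box-distributed model on $\mathbb Z^d$, with any $\alpha>d/2$ and any disorder strength $W>0$, we prove that they do not. Almost surely, at all late times, a normalized packet started on one site is concentrated at distances with $\ln|x|\asymp t^{d/(d+\alpha)}$ for $\alpha<d$, $\ln|x|\asymp\sqrt t/\ln t$ for $\alpha=d$, and $\ln|x|\asymp t^{d/2\alpha}$ for $\alpha>d$. The same scales govern the logarithm of its survival probability. The time-averaged root-mean-square energy is bounded for $\alpha>d$ and diverges for $\alpha\le d$, at a rate that we determine up to constants. The long-time dynamics thus has a transition at $\alpha=d$ for every $W$.

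---

*Introduction* – Power-law random banded matrices (PLRBM) are a standard laboratory for the Anderson transition. In the Hermitian ensemble, resonance counting and the sigma model place the transition at $\alpha=d$ [1]; see [2] for recent rigorous work. De Tomasi and Khaymovich [3] added random on-site gain and loss. Using resonance counting and numerics, they found that the transition moves to a disorder-dependent point $d/2\le\alpha_c(W)\le d$, and they connected the model to weak measurements. Eigenvector correlations across this transition were studied in [4].

In an open system, localized eigenvectors need not stop transport, because weight can jump to distant modes with smaller loss [5]. For short-range lattices, scaling arguments relate these jumps to the tail of the distribution of decay rates and predict sub-ballistic spreading [6]. Such tail states were studied in [7]. The closest rigorous results for long jumps concern classical trapping. A Lévy flight with jump rates $|x|^{-2\alpha}$, $d/2<\alpha<d/2+1$, survives among random traps with probability $\exp(-\Theta(t^{d/2\alpha}))$, both on average [8] and almost surely [9]. Those proofs rely on positivity, which quantum amplitudes lack.

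Here we ask where a wave packet goes in the model of [3], and whether its motion detects $\alpha_c(W)$. Table I gives the answer. The packet escapes faster than any power of time, with exponents that do not depend on $W$. They change form at the *Hermitian* critical point. For $\alpha\le d$, rare clusters of aligned bonds carry states of very large real energy, and this detuning protects them from loss. The surviving particle therefore heats up without bound.

| | $\ln(\text{distance})$ and $-\ln(\text{survival probability})$ | time-averaged r.m.s. energy |
|---|---|---|
| $d/2<\alpha<d$ | $t^{d/(d+\alpha)}$ | $t^{(d-\alpha)/(2d+2\alpha)}$ |
| $\alpha=d$ | $\sqrt t/\ln t$ | $\ln t$ |
| $\alpha>d$ | $t^{d/2\alpha}$ | bounded |

**Table I.** Almost sure long-time behavior of the box-distributed model on $\mathbb Z^d$, up to constant factors, for every $W>0$.

*Model & Methods* – Fix $d\ge1$, $\alpha>d/2$, $W>0$ and $b\ge0$. The potentials $\varepsilon_x$, $x\in\mathbb Z^d$, have real and imaginary parts uniform on $[-W,W]$. The Hermitian hopping matrix $J=(j_{xy})$ has zero diagonal. The real and imaginary parts of $j_{xy}$ are uniform on $[-a_{xy},a_{xy}]$, where $a_{xy}^2=\frac12(\|x-y\|_2^2+b^2)^{-\alpha}$. Apart from $j_{yx}=\bar j_{xy}$, all variables are independent.

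Subtracting the constant $iW$ leaves the normalized state unchanged and gives

$$H=h-i\Gamma,\qquad h=J+\operatorname{Re}\varepsilon,\qquad \Gamma=W-\operatorname{Im}\varepsilon\in[0,2W].$$

Almost surely $U_t=e^{-iHt}$ is a well-defined contraction semigroup (Appendix A). We study $\psi_t=U_t\delta_0$. Its squared norm is the survival probability, and $\psi_t/\|\psi_t\|$ is the state conditioned on no loss.

Put $\sigma=2\alpha-d$. For integers $n\ge2$ define

$$\rho_n=n^{-\sigma/2d},\qquad E_n=\begin{cases}n^{(d-\alpha)/2d},&\alpha<d,\\ \ln n,&\alpha=d,\\ 1,&\alpha>d,\end{cases}\qquad \kappa_n=\frac{\rho_n^2}{E_n^2},\qquad t_n=\frac n{\kappa_n}.$$

Let $n(t)$ be the integer with $t_n\le t<t_{n+1}$. The two columns of Table I are the orders of $n(t)$ and $E_{n(t)}$.

Below, $|x|$ is the sup norm, $\Lambda_L=\{|x|\le L\}$, $H_B$ is the restriction of $H$ to $B$, and $H_L=H_{\Lambda_L}$. Constants $c,C>0$ depend only on $d,\alpha,W,b$ and may change from line to line. The integer $n$ is always large.

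**Theorem.** *Almost surely, for all sufficiently large $t$ and with $n=n(t)$,*

$$e^{-Cn}\le\|\psi_t\|\le e^{-cn},\tag{1}$$

$$\sum_{e^{cn}\le|x|\le e^{Cn}}\frac{|\psi_t(x)|^2}{\|\psi_t\|^2}\ge1-e^{-cn}.\tag{2}$$

*If $\alpha\le d$, then also*

$$cE_n\le\frac1t\int_0^t\frac{\|h\psi_s\|}{\|\psi_s\|}\,ds\le CE_n.\tag{3}$$

For $\alpha>d$ the energy stays bounded, because $\sum_ya_{xy}<\infty$ makes $h$ a bounded operator.

The scales have a simple interpretation. At probability cost $e^{-O(n)}$, a state can be decoupled from its $n$ nearest sites, which leaves a total coupling $\rho_n$. At the same cost, the bonds among $\sqrt n$ sites can be aligned to raise its energy to $E_n$. Its decay rate is then $\rho_n^2/E_n^2$. Such a *dark state* occurs at distance $e^{O(n)}$ and is reached by one bond of size $e^{-O(n)}$. Balancing $\kappa_nt$ against $n$ gives $t_n$. The strategy of one long jump to a rare region comes from classical trapping [9]. The work below is to control interference and to exclude better strategies.

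We compare finite and infinite systems by the following estimate, proved in Appendix A. Let $\beta=\min(1,\sigma/4)$.

**Lemma 1.** *There are events $\mathcal N_n$ of probability at least $1-e^{-2n}$ on which $\|1_{\Lambda_{e^n}}H\|\le CE_n$ and the following holds. For every cube $B=x_0+\Lambda_\ell\subset\Lambda_{e^n}$, every $y$ with $|y-x_0|\le\ell/2$, and every $t\ge0$,*

$$\|U_t\delta_y-e^{-iH_Bt}\delta_y\|+\|1_{B^c}HU_t\delta_y\|\le C(1+t)\sqrt n\,\ell^{-\beta}.\tag{4}$$

*Dark states* – The first main estimate says that no state can avoid the lossy sites too well. It is proved in Appendix B.

**Lemma 2.** *Let $Cn^{1/d}\le L\le e^n$. With probability at least $1-e^{-n}$, the event $\mathcal N_n$ occurs and, for all $E\in\mathbb R$ and $v\in\ell^2(\Lambda_L)$,*

$$\rho_n\|v\|\le C\|(H_L-E)v\|+C(1+|E|)\|\Gamma^{1/2}v\|.\tag{5}$$

Taking the imaginary part of $\langle v,(H_L-E)v\rangle$ gives $\|\Gamma^{1/2}v\|^2\le\|v\|\,\|(H_L-E)v\|$. For $|E|\le\|H_L\|+1\le CE_n$, Eq. (5) therefore yields

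$$\|(H_L-E)v\|\ge c\kappa_n\|v\|.\tag{6}$$

For larger $|E|$ this bound is immediate.

The second estimate, proved in Appendix C, shows that the rate $\kappa_n$ is attained.

**Lemma 3.** *There is $C_1$ such that, uniformly in $\ell\ge n^{1/d}$, each of the following has probability at least $e^{-C_1n}$.*

*(a) $H_\ell$ has an eigenvalue with imaginary part at least $-C_1\kappa_n$.*

*(b) Some $y$ with $|y|\le n^{1/2d}$ has $\|F_y\|\ge e^{-C_1n}$, where*

$$F_y=\int_0^{t_n}e^{-iH_\ell(t_n-s)}\delta_y\,g(s)\,ds.$$

*Here $g(s)=\langle\delta_0,e^{-iH's}\delta_0\rangle$, and $H'$ is any fixed realization of the model in a finite cube containing $0$. The bound is uniform in $H'$.*

Together these give a Lifshitz tail for the smallest decay rate $\gamma_L=\min(-\operatorname{Im}\operatorname{spec}H_L)$. For $Cn^{1/d}\le L\le e^n$,

$$\mathbb P(\gamma_L<c\kappa_n)\le e^{-n},\qquad \mathbb P(\gamma_L\le C\kappa_n)\ge e^{-Cn}.$$

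*Survival probability* – We now prove (1). Wei's form of the Gearhart–Prüss theorem [10] states the following: if $A$ is m-accretive and $\|(A-iE)v\|\ge\Psi\|v\|$ for all real $E$ and all $v$ in its domain, then $\|e^{-tA}\|\le e^{\pi/2-t\Psi}$.

Apply it to $iH_L$ with $L=\lfloor e^n\rfloor$. By (6) and (4), $\|\psi_{t_n}\|\le e^{-cn}$ with probability at least $1-e^{-n}$. Since $\|\psi_t\|$ is nonincreasing, Borel–Cantelli gives the upper bound in (1). We also obtain, for large $t$,

$$\mathbb E\|\psi_t\|^2\le e^{-c_1n(t)}.\tag{7}$$

For the lower bound let $t=t_n$ and $\ell=\lceil e^{K_1n}\rceil$, with $\beta K_1=C_1+1$. Fix an integer $K_2$ such that $\Lambda_{e^{K_2n}}$ contains $\Lambda_\ell$ and at least $e^{(C_1+1)n}$ further translates of it, all disjoint. Condition on $H_\ell$ and let $g$ be its return amplitude at $0$.

The translates are independent. By Lemma 3(b), except with probability $\exp(-e^n)$, one of them has a site $y$ near its center with $\|F_y\|\ge e^{-C_1n}$. Choose the first such site. This choice does not involve the bond $j=j_{y0}$.

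Fix all variables except $j$. Suppose that $\mathcal N_{K_2n}$ holds for two values $j,j'$, with wave packets $\psi,\psi'$. Duhamel's formula gives

$$\psi_t-\psi'_t=-i\int_0^tU_{t-s}\Big[(j-j')\psi'_s(0)\delta_y+\overline{(j-j')}\,\psi'_s(y)\delta_0\Big]ds.$$

By (4) we may replace $\psi'_s(0)$ by $g(s)$, $\psi'_s(y)$ by zero, and $U_{t-s}\delta_y$ by the evolution in the cube of $y$. The right side becomes $-i(j-j')F_y$, with an error at most $Ct^2\sqrt n\,\ell^{-\beta}|j-j'|$. Hence

$$\|\psi_t-\psi'_t\|\ge\tfrac12e^{-C_1n}|j-j'|.$$

The values of $j$ for which $\mathcal N_{K_2n}$ holds and $\|\psi_t\|\le e^{-K_3n}$ thus lie in a disc of radius $4e^{(C_1-K_3)n}$. Since $a_{y0}\ge ce^{-\alpha K_2n}$, this disc has probability at most $Ce^{-2n}$ when $K_3=C_1+\alpha K_2+1$. Borel–Cantelli and monotonicity give, almost surely for large $t$,

$$\|\psi_t\|\ge e^{-C_2n(t)}.\tag{8}$$

*Spreading* – Apply Lemma 1 at level $Kn$, with $\ell=\lfloor e^{Kn}\rfloor$ and $K$ a large integer. Together with (8), it gives $\|1_{|x|>e^{Kn}}\psi_t\|\le e^{-n}\|\psi_t\|$. This is the outer bound in (2).

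For the inner bound we show that $U_t$ is very close to an operator of exponentially small rank per site. Bounded translation-covariant random operators form a von Neumann algebra with the finite trace $\tau(A)=\mathbb E\langle\delta_0,A\delta_0\rangle$ [11]. With $\|A\|_p=\tau(|A|^p)^{1/p}$, Hölder's inequality $\|AB\|_r\le\|A\|_p\|B\|_q$ holds for all positive exponents satisfying $1/r=1/p+1/q$ [12].

Write $U_{t_n}=(U_{t_n/K})^K$ for a new integer $K$. Then (7) gives

$$\tau\big(|U_{t_n}^*|^{2/K}\big)\le\mathbb E\|\psi_{t_n/K}\|^2\le e^{-c_1\lfloor K^{-2/3}n\rfloor}.$$

The last step uses that $t_n/n^{3/2}$ is increasing.

Let $P$ be the spectral projection of $|U_{t_n}^*|$ onto values above $e^{-(C_2+1)n}$. By Markov's inequality,

$$\tau(P)\le\exp\big[2(C_2+1)n/K-c_1\lfloor K^{-2/3}n\rfloor\big]\le e^{-4c_2n}$$

for a large fixed $K$ and some $c_2>0$.

Take $L=e^{c_2n/2d}$. Then $\mathbb E\|1_{\Lambda_L}P\|_{\rm HS}^2=|\Lambda_L|\,\tau(P)\le e^{-3c_2n}$. By Borel–Cantelli, almost surely $\|1_{\Lambda_L}P\|\le e^{-c_2n}$ for large $n$.

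For every $t\in[t_n,t_{n+1})$ we have $\psi_t=U_{t_n}\psi_{t-t_n}$. Thus $\|(1-P)\psi_t\|\le e^{-(C_2+1)n}\le e^{-n}\|\psi_t\|$ by (8). It follows that

$$\|1_{\Lambda_L}\psi_t\|\le(e^{-c_2n}+e^{-n})\|\psi_t\|,$$

which completes the proof of (2).

*Heating* – Let $\alpha\le d$, let $T$ be large, and put $n=n(T)$. Choose $L=\lfloor e^{Kn}\rfloor$ with $K$ a large integer, and set $\tilde\psi_t=e^{-iH_Lt}\delta_0$. By (4) and (8), for all $t\le2T$,

$$\|\psi_t-\tilde\psi_t\|+\|1_{\Lambda_L^c}H\psi_t\|\le e^{-n}\|\psi_t\|.$$

Since $\|1_{\Lambda_L}H\|\le CE_n$ and $\|H-h\|\le2W$, the upper bound in (3) follows. For the lower bound it now suffices to show that $\|H_L\tilde\psi_t\|\ge cE_n\|\tilde\psi_t\|$ for at least half of the times in $[0,T]$.

The function $f(t)=-\ln\|\tilde\psi_t\|$ is nondecreasing, and $f(2T)\le Cn$. For $T_0=c/\kappa_n$ with $c$ small,

$$\int_0^T[f(t+T_0)-f(t)]\,dt\le T_0f(2T)\le T/2.$$

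So $f(t+T_0)-f(t)\le1$ for at least half of the times. Fix such a $t$ and put $v_s=\tilde\psi_{t+s}/\|\tilde\psi_t\|$. On $[0,T_0]$ we have $e^{-1}\le\|v_s\|\le1$. The identity $\partial_s\|v_s\|^2=-2\|\Gamma^{1/2}v_s\|^2$ gives $\int_0^{T_0}\|\Gamma^{1/2}v_s\|^2ds\le\frac12$.

Let $w(s)=\sin(\pi s/T_0)$ on $[0,T_0]$ and zero elsewhere, and let $u=wv$. Then $\int\|u\|^2ds\ge cT_0$. The transform $\hat u(E)=\int e^{iEs}u\,ds$ obeys $(H_L-E)\hat u=-i\,\widehat{w'v}$. By (5) at level $Kn$ and Plancherel, for fixed $\epsilon>0$ and large $n$,

$$\int_{|E|\le\epsilon E_n}\|\hat u\|^2dE\le C\rho_n^{-2}\big[T_0^{-1}+(1+\epsilon E_n)^2\big]\le C\epsilon^2T_0.$$

Here we used $E_n\to\infty$. For small $\epsilon$, at least half of the Fourier weight therefore lies at $|E|>\epsilon E_n$. Since $\|H_Lv_s\|$ is nonincreasing,

$$c\epsilon^2E_n^2T_0\le\int\|\partial_su\|^2ds\le2T_0\|H_Lv_0\|^2+C/T_0.$$

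Hence $\|H_Lv_0\|\ge cE_n$. This proves (3) and the Theorem. ∎

*Conclusion* – In the box-distributed non-Hermitian PLRBM with $\alpha>d/2$, no strength of disorder confines a wave packet conditioned on survival. The packet escapes to stretched-exponential distances, and for $\alpha\le d$ its time-averaged energy diverges. This is compatible with the eigenvector localization reported in [3], since the escape is driven by exponentially rare regions. The point $\alpha_c(W)$ leaves no trace in the exponents, whereas $\alpha=d$ returns as a heating transition.

We have not determined the constants or the time at which the asymptotics set in, and both may depend strongly on $W$. The scale $E_n$ uses the boundedness of the hopping distribution. Gaussian hopping and the Floquet circuit of [3] require separate analysis.

## Appendix A: Norms and locality

We use the following standard bound [13]. A matrix with at most $N$ rows and columns, and independent centered entries bounded by $a$, has norm at most $Ca(\sqrt N+u)$, except with probability $4e^{-u^2}$.

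Let $J^{(k)}$ contain the bonds with $2^k\le|x-y|<2^{k+1}$. Tile $\mathbb Z^d$ by dyadic cubes of side $2^k$. The diagonal blocks of $J^{(k)}$ vanish, each other block has independent entries, and each block row or column has at most $5^d$ nonzero blocks.

Let $\mathcal N_n$ be the event that, for all $k\ge0$ and all cubes $Q,Q'$ of side $2^k$ with $Q$ meeting $\Lambda_{e^n}$,

$$\|1_QJ^{(k)}1_{Q'}\|\le C2^{-k\alpha}\min\big(2^{kd},\,2^{kd/2}+\sqrt n\big).\tag{A1}$$

The bound by the first term of the minimum is deterministic. For the second, take $u^2=(d+3)n+2^{kd}$. A union bound gives $\mathbb P(\mathcal N_n^c)\le e^{-2n}$. Summing (A1) over $k$, split at $2^{kd}=\sqrt n$, gives $\|1_{\Lambda_{e^n}}H\|\le CE_n$.

The same argument applies after any deterministic deletion of entries. In particular, let $J'$ retain a deterministic set of entries of $J$ inside $\Lambda_{e^n}$, all of length greater than $R'\ge n^{1/d}$. Then, with probability at least $1-e^{-2n}$,

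$$\|J'\|\le C(R')^{-\sigma/2}.\tag{A2}$$

For the cube $B$ of Lemma 1, choose a cutoff $0\le\chi\le1$ with Lipschitz constant $2/\ell$, equal to one on $x_0+\Lambda_{\ell/2}$ and zero outside $B$. On the two cubes of a nonzero block, $\chi$ varies by at most $C(2^k/\ell)^\beta$. Hence on $\mathcal N_n$,

$$\|[\chi,H]\|\le C\sqrt n\sum_k(2^k/\ell)^\beta2^{-k\sigma/2}\le\eta:=C\sqrt n\,\ell^{-\beta}.$$

Almost surely $\mathcal N_n$ holds for all large $n$. The cutoffs with $x_0=0$ and $\ell=e^n$ then tend strongly to one, and their commutators with $h$ tend to zero in norm. So $\chi v\to v$ in the graph norm whenever $v,hv\in\ell^2$. Thus $h$ is essentially self-adjoint on finitely supported vectors, and $U_t$ is a contraction semigroup.

Duhamel's formula gives $\|[\chi,U_t]\|\le t\eta$ and $\|\chi U_t\delta_y-e^{-iH_Bt}\delta_y\|\le t\eta$. Also $(1-\chi)\delta_y=0$, $\|(1-\chi)H\delta_y\|\le\eta$ and $\|H\delta_y\|\le C$. Since $HU_t\delta_y=U_tH\delta_y$, these bounds give (4). ∎

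## Appendix B: Unavoidable loss

We prove Lemma 2. As in no-gaps delocalization [14], the problem reduces to the smallest singular value of a tall submatrix. We fix constants $\theta\le1/8$, $M$, $p$, $K$ in that order.

Tile $\Lambda=\Lambda_L$ by boxes $Q$ with sides between $R=\lceil(Kn)^{1/d}\rceil$ and $2R$. Let $Q^+$ be the set of sites of $\Lambda$ within distance $MR$ of $Q$. Let $D=\{x\in\Lambda:\Gamma_x<2Wp\}$ be the set of weakly lossy sites, with $p=\theta/[2e(2M+2)^d]$. The binomial tail bound gives

$$|D\cap Q^+|\le\theta R^d$$

except with probability $2^{-\theta R^d}$. Condition on such a $D$, and put $X=Q\cap D$ and $Y=Q\setminus D$.

**A homogeneous part of the hopping.** Let $a_0\asymp R^{-\alpha}$ be the smallest $a_{xy}$ in $Q$. Divide each interval $[-a_{xy},a_{xy}]$ into $\lceil a_{xy}/a_0\rceil$ equal pieces. A uniform variable is the sum of the center of its piece and an independent uniform offset. This writes the $Y\times X$ block of $J$ as $\Theta+\Xi$, with $\Xi$ independent of $\Theta$. The real and imaginary parts of the entries of $\Xi$ are independent and uniform, with half-widths in $[a_0/2,a_0]$.

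Let $A$ be the $Y\times(Q^+\setminus D)$ block of $J$. Since $\|A\|_{\rm HS}^2\le CR^d$, at most $R^d/4$ of its singular values exceed a suitable constant $C_0$. Let $\Pi$ project in $\ell^2(Y)$ onto the orthogonal complement of:

- the left singular vectors of $A$ with singular value above $C_0$;
- the range of $\Theta$;
- the columns $1_YJ\delta_x$ with $x\in(D\cap Q^+)\setminus Q$.

Then $\Pi$ is independent of $\Xi$, it has rank at least $R^d/2$, and $\|\Pi A\|\le C_0$.

**The tall matrix.** We use sub-Gaussian concentration [13]. If $\xi$ has independent, centered, uniformly bounded coordinates of unit variance, and $T$ is linear, then

$$\mathbb P\big(\big|\|T\xi\|-\|T\|_{\rm HS}\big|>s\big)\le2e^{-cs^2/\|T\|^2}.$$

For a unit vector $u\in\ell^2(X)$, regard $\Pi\Xi u$ as a linear function of the normalized real coordinates of $\Xi$. This map has operator norm at most $Ca_0$ and Hilbert–Schmidt norm at least $ca_0R^{d/2}$. Hence $\|\Pi\Xi u\|\ge2c_0R^{-\sigma/2}$, except with probability $2e^{-cR^d}$. Also $\|\Xi\|\le CR^{-\sigma/2}$, except with probability $4e^{-R^d}$. These constants do not depend on $\theta,M,K$.

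The unit sphere of $\ell^2(X)$ has a net of mesh $c_0/C$ with at most $(3C/c_0)^{2\theta R^d}$ points. For small $\theta$, a union bound gives

$$\|\Pi\Xi u\|\ge c_0R^{-\sigma/2}\|u\|\quad\text{for all }u\in\ell^2(X),\tag{B1}$$

except with probability $Ce^{-cR^d}$.

**Summing over boxes.** Put $J'=\sum_Q1_QJ1_{\Lambda\setminus Q^+}$. By (A2), a large $M$ gives $\|J'\|\le\frac12c_0R^{-\sigma/2}$, except with probability $e^{-2n}$. There are at most $3^de^{dn}$ boxes. For large $K$, all the events above and $\mathcal N_n$ therefore hold together with probability at least $1-e^{-n}$.

Let $f=(H_L-E)v$. Restrict this equation to $Y$, apply $\Pi$, and use (B1):

$$c_0R^{-\sigma/2}\|1_Xv\|\le\|1_Qf\|+\|1_QJ'v\|+C(1+|E|)\|1_{Q^+\setminus D}v\|.$$

The sets $Q^+$ have bounded overlap. Taking the $\ell^2$ norm over $Q$ gives

$$c_0R^{-\sigma/2}\|1_Dv\|\le\|f\|+\tfrac12c_0R^{-\sigma/2}\|v\|+C(1+|E|)\|1_{D^c}v\|.$$

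Finally, use $\|1_Dv\|\ge\|v\|-\|1_{D^c}v\|$, $\|1_{D^c}v\|\le C\|\Gamma^{1/2}v\|$ and $R^{-\sigma/2}\asymp\rho_n$. This proves (5). ∎

## Appendix C: Construction of a dark state

We prove Lemma 3. Write $B=\Lambda_\ell$, $H=H_\ell$, $R=n^{1/d}$, $t=t_n$, $\rho=\rho_n$ and $\kappa=\kappa_n$. We first build a region in which a gain of order $\kappa$ would create a growing eigenvector. We then remove the gain by analytic continuation.

**The core.** Let $S=\{0,\dots,2^q-1\}^d$, $m=2^{qd}$ and $\phi=m^{-1/2}1_S$. For $\alpha\le d$, take the largest $q$ with $m\le\sqrt n$. For $\alpha>d$, take $q=0$. Fix $c_*>0$ with $4c_*\le W$ and $4c_*|x-y|^{-\alpha}\le a_{xy}$, and put $a_*=c_*2^{-q\alpha}$.

For $x\ne y$ in $S$, let $s(x,y)\ge|x-y|$ be the side of the smallest dyadic cube containing both. Define $h^0_{xy}=c_*s(x,y)^{-\alpha}$ and $h^0_{xx}=0$. All row sums of $h^0$ are equal, so $h^0\phi=e_0\phi$ with

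$$e_0=c_*(1-2^{-d})\sum_{k=1}^q2^{k(d-\alpha)}.$$

Thus $e_0\asymp E_n$ for $\alpha\le d$, and $e_0=0$ for $\alpha>d$.

Put $\Delta=h_S-h^0$ and $r=1_{B\setminus S}J\phi$. Let $\mathcal T$ be the event that:

1. All entries of $\Delta$ have real and imaginary parts in $[-a_*,a_*]$, $\|\Delta\phi\|\le\kappa^2$, and $\Gamma\le\kappa^2$ on $S$.
2. $|r_y|\le R^{-\alpha}=\rho/\sqrt n$ for $|y|\le R$, and $\|r\|\le C\rho$.
3. $\|Hr\|\le C\rho$.

**Its probability.** We show that $\mathbb P(\mathcal T)\ge e^{-Cn}$. By Anderson's inequality [15], a symmetric convex set has at least the probability of any of its translates under the uniform law on a centered box. Let $Z$ have such a law, let $T$ be linear into $\mathbb R^k$, and suppose $\mathbb P(\|TZ\|\le s)\ge\frac12$. Covering the ball of radius $s$ by balls of radius $\epsilon\le s$ then gives

$$\mathbb P(\|TZ\|\le\epsilon)\ge\tfrac12(\epsilon/3s)^k.\tag{C1}$$

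The entry constraints in condition 1 have negative log-probability at most

$$Cm\ln n+C\sum_{x\ne y\in S}\Big(1+\ln\frac{2^q}{|x-y|}\Big)\le Cm\ln n+Cm^2\le Cn.$$

Given these constraints, $\Delta$ is uniform on a centered box. By (C1) with $k=2m$, the bound on $\Delta\phi$ costs a further factor $e^{-Cm\ln n}$. The bound on $\Gamma$ costs a factor of the same form.

The variables $r_y$ are independent of each other and of the core, and $\mathbb E|r_y|^2\le C\operatorname{dist}(y,S)^{-2\alpha}$. By (C1), the constraint at $y$ has probability at least $c[\operatorname{dist}(y,S)/R]^{2\alpha}$. In the negative logarithm of the product, the $O(m)$ sites with $|y|\le2^{q+1}$ contribute $O(m\ln n)$. The others contribute at most $C\sum_{0<|y|\le R}(1+\ln(R/|y|))\le Cn$.

Moreover, $\sum_{|y|>R}\mathbb E|r_y|^2\le C\rho^2$. Markov's inequality then gives the rest of condition 2 with probability at least $\frac12$.

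For condition 3, write $Hr=H_{B\setminus S}r+1_SJr$. The matrix $H_{B\setminus S}$ is independent of conditions 1 and 2, and $\mathbb E[\|H_{B\setminus S}r\|^2\mid r]\le C\|r\|^2$. So the first term is at most $C\rho$ with conditional probability at least $\frac12$.

The events obtained so far have joint probability at least $e^{-Kn}$ for some fixed integer $K$. Intersecting with $\mathcal N_{Kn}$ removes at most $e^{-2Kn}$. On this intersection we bound $1_SJr$ scale by scale.

For $2^k>R/4$, (A1) gives $\|1_SJ^{(k)}r\|\le C2^{-k\sigma/2}\rho$. For $2^k\le R/4$, only $C(2^{kd}+m)$ coordinates of $r$ contribute, and all lie in $\Lambda_R$. Therefore

$$\|1_SJ^{(k)}r\|\le C2^{-k\alpha}\min(2^{kd},\sqrt n)\,\big(2^{kd/2}+n^{1/4}\big)\frac\rho{\sqrt n}\le C2^{-k\sigma/2}\rho,$$

where we used $\min(2^{kd},\sqrt n)\le2^{kd/2}n^{1/4}$. Summing over $k$ gives condition 3.

**An eigenvalue with gain.** Work on $\mathcal T$ and let $\Pi=1-\phi\phi^*$. Both $\Pi H\phi$ and $\Pi H^*\phi$ equal $r+O(\kappa^2)$, and $\langle\phi,H\phi\rangle=e_0+O(\kappa^2)$.

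For $z=E+i\kappa$, let $G=(\Pi H\Pi-z)^{-1}$ on $\phi^\perp$, so that $\|G\|\le1/\kappa$. For $u\in\phi^\perp$, the function $\langle u,Gu\rangle$ of $z$ is Herglotz with total mass $\|u\|^2$. Hence

$$N_E(u)^2:=\operatorname{Im}\langle u,Gu\rangle=\|(\Gamma+\kappa)^{1/2}Gu\|^2,\qquad\int_{\mathbb R}N_E(u)^2dE=\pi\|u\|^2.$$

We claim that $\int_IN_E(r)^2dE\le C\kappa$ on $I=[e_0-c_*,e_0+c_*]$. For $\alpha>d$ this follows directly from the sum rule. For $\alpha\le d$, the identity $zGr=G\Pi Hr-r$ gives

$$|z|\,N_E(r)\le N_E(\Pi Hr)+C\|r\|.$$

The claim then follows from the sum rule, conditions 2 and 3, and $|z|\ge cE_n$.

Choose $E\in I$ with $N_E(r)^2\le C\kappa$. Then $\|Gr\|\le C$, so $|\langle r,Gr\rangle|\le C\rho$. Define

$$\zeta_0=z-\langle\phi,H\phi\rangle+\langle\Pi H^*\phi,G\Pi H\phi\rangle=z-e_0+\langle r,Gr\rangle+o(\kappa).$$

It satisfies

$$|\operatorname{Re}\zeta_0|\le c_*+o(1),\qquad\kappa/2\le\operatorname{Im}\zeta_0\le C\kappa.\tag{C2}$$

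Put $H(\zeta)=H+\zeta\phi\phi^*$ and $l=\phi-G^*\Pi H^*\phi$. Direct substitution gives $l^*H(\zeta_0)=zl^*$. Also $\langle l,\phi\rangle=1$ and $\|l\|\le C/\kappa$.

Let $F(\zeta)=\int_0^te^{-iH(\zeta)(t-s)}\phi\,g(s)\,ds$. Since $\kappa t=n$,

$$|\langle l,F(\zeta_0)\rangle|=e^n\Big|\int_0^te^{izs}g(s)\,ds\Big|.$$

Extending the integral to infinity changes it by at most $e^{-n}/\kappa$. The extended integral has modulus

$$|\langle\delta_0,(H'-z)^{-1}\delta_0\rangle|\ge\kappa\|(H'-z)^{-1}\delta_0\|^2\ge\frac\kappa{\|(H'-z)^*\delta_0\|^2}\ge\frac{c\kappa}{E_n^2}.$$

As $t$, $E_n$ and $1/\kappa$ grow at most polynomially in $n$, we obtain $\|F(\zeta_0)\|\ge t$.

**Removing the gain.** For $\operatorname{Im}\zeta\ge0$ we have $\|e^{-iH(\zeta)s}\|\le e^{s\operatorname{Im}\zeta}$. Hence the functions

$$\Phi_a(\zeta)=t\big[\max\operatorname{Im}\operatorname{spec}H(\zeta)-\operatorname{Im}\zeta\big],\qquad\Phi_b(\zeta)=\ln\|e^{i\zeta t}F(\zeta)/t\|$$

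are nonpositive in the closed upper half-plane. Both are subharmonic. For $\Phi_a$ this is Vesentini's theorem that the logarithm of the spectral radius of an analytic matrix function is subharmonic [16], applied to $e^{i\zeta t}e^{-iH(\zeta)t}$. By the previous step and (C2), both functions are at least $-C'n$ at $\zeta_0$, for a constant $C'$.

Let $\Phi$ be either function, and let $\omega$ be harmonic measure on $\mathbb R$ seen from $\zeta_0$. The Poisson inequality $\Phi(\zeta_0)\le\int\Phi\,d\omega$ gives $\omega(\Phi<-4C'n)\le\frac14$.

The interval $|\zeta-\operatorname{Re}\zeta_0|\le\operatorname{Im}\zeta_0$ has harmonic measure $\frac12$ and lies in $[-2c_*,2c_*]$. The density of $\omega$ is at most $2/(\pi\kappa)$. So, for each configuration in $\mathcal T$, the real $\zeta\in[-2c_*,2c_*]$ with $\Phi(\zeta)\ge-4C'n$ have Lebesgue measure at least $\kappa/3$.

For real $|\zeta|\le2c_*$, passing from $H$ to $H(\zeta)$ adds $\zeta/m$ to the real part of every core entry. Our choice of $m$ gives $|\zeta|/m\le2a_*$. The shifted entries stay in their allowed intervals, because $h^0_{xy}+3a_*\le a_{xy}$ and $3a_*\le W$. The shift therefore preserves the probability of subsets of $\mathcal T$. Fubini's theorem gives

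$$4c_*\,\mathbb P\big(\Phi(0)\ge-4C'n\big)\ge\frac\kappa3\,\mathbb P(\mathcal T)\ge e^{-Cn}.$$

For $\Phi_a$ this is statement (a). For $\Phi_b$ it gives statement (b), because $F(0)=m^{-1/2}\sum_{y\in S}F_y$. ∎
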